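# THE JENSEN–SHANNON DIVERGENCE AND THE SIMULATION COST OF EXACT POSTERIOR SAMPLING FOR CATEGORICAL MODELS

Claude

*Autonomous unpublished manuscript*

We study how many synthetic data sets are needed for one exact draw from the posterior distribution, when a model for i.i.d. categorical data is available only as a black-box simulator. For a finite parameter set we prove a lower bound in terms of Jensen–Shannon divergences, with a correction when one parameter value has posterior probability above 1/2. We then construct a single sampler that attains this bound for every model, prior and data set with positive evidence, up to an absolute constant factor and an additive term. For i.i.d. data from any source, the mean of the additive term is at most a constant per parameter value. With $M$ parameter values and $k$ categories, $O(M+Mk/\ln M)$ synthetic data sets suffice for most data from the prior predictive distribution, whatever the sample size. For priors without atoms we also obtain upper and lower bounds, which match for typical data.

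*Keywords:* approximate Bayesian computation, Bernoulli factory, Chan–Darwiche metric, implicit likelihood, instance optimality, perfect simulation

*Classification:* 62B10, 62F15, 65C05, 94A17

## 1. INTRODUCTION

### 1.1. Background: Exact inference with an implicit likelihood

A simulator-based model is a family of distributions $P_\theta$ that can be sampled but not evaluated. Its likelihood is implicit in the sense of Diggle and Gratton [10]. For categorical output, Corander, Remes and Koski [8] propose the Jensen–Shannon divergence (JSD) as a substitute for the likelihood, see also [9]. They prove that the minimum JSD estimate and the maximum likelihood estimate are asymptotically equivalent. The bounds in [8] depend on the smallest category probability, and the effect of a finite number of simulations is treated there heuristically.

We ask the finite-sample question behind that work: how much simulation does it take to reproduce likelihood-based inference with no error at all? We take the task to be the production of one draw from the true posterior distribution.

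The rejection method [21] performs this task. It draws $\theta$ from the prior, simulates a data set, and accepts $\theta$ if the synthetic counts equal the observed counts. Suppose that there are $n$ observations in a fixed number $k$ of categories, with relative frequencies bounded away from zero. Then the acceptance probability is $O(n^{-(k-1)/2})$, however good the model is. This cost is why approximate Bayesian computation introduces tolerances and gives up exactness.

### 1.2. Simulation cost and JSD

We show that exactness can be had much more cheaply, and that its price is governed by the JSD. Let $\widehat P_n$ be the empirical distribution of the data and $L_*$ its likelihood. The function

$$\Lambda_\theta(m)=L_*\exp\left\{-(m+1)\,n\,D_{\mathrm{JS},1/(m+1)}(\widehat P_n,P_\theta)\right\}$$

decreases from $L_*$ to the likelihood of $\theta$ as $m$ goes from $0$ to $\infty$. In rough terms, the value $\theta$ must be simulated until its prior probability times $\Lambda_\theta(m)$ has come down to the evidence, and this much simulation is enough.

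Theorem 2.3 makes this precise for finite parameter sets. Its lower bound holds for every sampler that is exact for all models, even one tuned to be fast on the model at hand. Its upper bound is attained by one explicit sampler. The constants do not depend on $n$, $k$, the prior or the category probabilities, and the model may be misspecified. The upper bound has an additive term, whose mean for i.i.d. data is at most a constant per parameter value.

For example, when the data come from one of two simulators, an exact posterior draw between them typically takes $O(k)$ synthetic data sets, uniformly in $n$. For any prior, including a continuous one, the factor $n^{(k-1)/2}$ in the cost of rejection can be removed for typical data.

### 1.3. Earlier work

Exact simulation from coins of unknown bias is the Bernoulli factory problem [18]. On a finite parameter set, the posterior is a rational function of the category probabilities. Morina, Łatuszyński, Nayar and Wendland [19] construct factories for rational functions, but their general cost bound is exponential in the degree, which here is at least $n$. The two-coin algorithm [13] and the Bernoulli race [11], applied to the event of a match, amount to the rejection method. Closest to our aim is the work of Stumpf-Fétizon and Gonçalves [22]. They make an exact choice between two parameter values at polynomial cost by merging separate coins for the factors of a likelihood. We know of no earlier matching bounds for the problem studied here.

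Pseudo-marginal chains [1] have the posterior as their limit law, and [6] runs such chains with an unbiased likelihood estimate for Poisson counts. Approximate discrete sampling is treated as a bandit problem in [7]. For testing between simulators, the weighted JSD appears in Gutman's error exponents [14], and minimax sample sizes are found in [12].

Several of our tools are borrowed. The estimate in Section 4.1 is the classical unbiased estimate of a multinomial monomial. The identity behind Proposition 4.3 (a) has the form of Bennett's acceptance ratio [3], and a random choice between a forward and a reverse estimate is used in [2]. Abandoning a run without changing its odds is an idea of [24]. Our pilot stage resembles the bandit rule of [16], and the lower bounds use the change of measure of [17].

### 1.4. Organization of the paper

Section 2 gives the definitions and the main theorem, and Section 3 proves the lower bound. Section 4 constructs an exact randomized comparison of an implicit likelihood with a given level. Section 5 builds the sampler from these comparisons. Section 6 treats typical data and gives two examples. Continuous parameters are the subject of Section 7. The moment computations are in Appendix A.

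## 2. CATEGORICAL SIMULATORS AND THE JENSEN–SHANNON LIKELIHOOD

### 2.1. Exact samplers

Let $\mathbb P$ be the set of distributions $P=(p_1,\dots,p_k)$ on $\mathcal A=\{a_1,\dots,a_k\}$, $k\ge2$. The observed sample $\mathbf X$ has size $n\geq 1$, counts $\mathbf n=(n_1,\dots,n_k)$ and empirical distribution $\widehat P_n$. Let $\kappa$ be the number of $i$ with $n_i>0$. With $D_{\mathrm{KL}}$ the Kullback–Leibler divergence, the likelihood of $P$ is

$$L(P):=\prod_i p_i^{n_i}=L_*\,e^{-nD_{\mathrm{KL}}(\widehat P_n,P)},\qquad L_*:=L(\widehat P_n).\tag{1}$$

We take $0^0=1$ and $0\cdot\infty=0$, and omit terms $0/0$ from sums. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. A constant $C_\epsilon$ depends only on $\epsilon$.

A model is a measurable family $(P_\theta)_{\theta\in\Theta}$ in $\mathbb P$. For a prior $\nu$, the evidence is $Z:=\int L(P_\theta)\,\nu(d\theta)$. If $Z>0$, the posterior is $\mu(d\theta):=L(P_\theta)\nu(d\theta)/Z$. A *call* at $\theta$ returns one synthetic sample of $n$ independent draws from $P_\theta$.

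**Definition 2.1.** A *sampler* is a randomized procedure that knows $\mathbf X$ and $\nu$, makes calls at adaptively chosen points, and outputs a point of $\Theta$. It is *exact* if, for every model with $Z>0$, it stops almost surely and its output has law $\mu$. Its number of calls is denoted by $T$. For given $\mathbf X$, $\nu$ and model, $\mathrm{OPT}$ is the infimum of $\mathrm E\,T$ over all exact samplers.

Only calls are counted. The data are held fixed in all expectations, unless we say otherwise.

### 2.2. The Jensen–Shannon likelihood

For $0<\pi\le1$ and $R=\pi P+(1-\pi)Q$, the JSD is

$$D_{\mathrm{JS},\pi}(P,Q):=\pi D_{\mathrm{KL}}(P,R)+(1-\pi)D_{\mathrm{KL}}(Q,R).$$

Fix $P\in\mathbb P$. For real $m\ge0$ we use throughout the abbreviations

$$N=mn,\qquad \lambda_i=Np_i,\qquad d_i=n_i-np_i,\qquad R_m=\frac{\widehat P_n+mP}{m+1}.$$

The *Jensen–Shannon likelihood* of $P$ is

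$$\Lambda(m):=L_*\exp\left\{-(m+1)\,n\,D_{\mathrm{JS},1/(m+1)}(\widehat P_n,P)\right\}.\tag{2}$$

We also need Pearson's statistic and a finite variant of it,

$$\chi^2:=\sum_i\frac{d_i^2}{np_i},\qquad v(m):=\sum_i\frac{d_i^2}{n_i+\lambda_i}.\tag{3}$$

The function $v$ is nonincreasing, and $v(1)/m\le v(m)\le\chi^2/m$ for $m\ge1$. From $p\ln(p/q)-p+q=\int_q^p(p-t)t^{-1}dt$ we get

$$D_{\mathrm{KL}}(P,Q)\ge\sum_i\frac{(p_i-q_i)^2}{2\max\{p_i,q_i\}}.\tag{4}$$

**Lemma 2.2.** The function $\Lambda$ is positive, continuous and nonincreasing, with $\Lambda(0)=L_*$ and $\Lambda(m)\to L(P)$ as $m\to\infty$. Moreover,

$$\Lambda(m)=\max_{Q\in\mathbb P}L(Q)\,e^{-ND_{\mathrm{KL}}(P,Q)},\tag{5}$$

$$\ln\Lambda(m)=\sum_i\int_{\lambda_i}^{\lambda_i+n_i}\ln x\,dx-\int_N^{N+n}\ln x\,dx,\tag{6}$$

$$\ln\frac{\Lambda(m)}{L(P)}=(m+1)\,nD_{\mathrm{KL}}(R_m,P)\le\frac{\chi^2}{m+1}\quad\text{if }L(P)>0,\tag{7}$$

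$$\ln\Lambda(m)\le\ln\Lambda(m')-\frac{v(m)}8\ln\frac m{m'}\quad\text{for }1\le m'\le m.\tag{8}$$

*Proof.* The compensation identity [23] and (1) give

$$L(Q)e^{-ND_{\mathrm{KL}}(P,Q)}=\Lambda(m)\,e^{-(m+1)nD_{\mathrm{KL}}(R_m,Q)}.$$

This proves (5), with the maximum at $Q=R_m$, and evaluating the maximum gives (6). It also gives $L(P)\le\Lambda(m)\le L(R_m)$, so the first assertions follow.

The choice $Q=P$ gives the equality in (7), which is [8, Eq. (15)]. The inequality in (7) follows from $\ln x\le x-1$.

By (6), $(\ln\Lambda)'(s)=-nD_{\mathrm{KL}}(P,R_s)$. Both $p_i$ and $R_s(a_i)$ are at most $(n_i+snp_i)/(sn)$. Hence (4) gives, for $1\le s\le m$,

$$nD_{\mathrm{KL}}(P,R_s)\ge\frac{s\,v(s)}{2(s+1)^2}\ge\frac{v(m)}{8s}.$$

Integration proves (8). □

Two more quantities will appear. The first is

$$\omega:=\min\{\sqrt\kappa,\ \kappa/v(1)\}.\tag{9}$$

It is large only if $P$ fits the data much better than sampling variation would suggest. Considering the two terms of the minimum separately, we see that for $A\ge1$

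$$m\ge A(1+\omega)\quad\Longrightarrow\quad \kappa/m^2\le A^{-2}+v(m)/A.\tag{10}$$

For the second, let $\mathbf Y^{(m)}$ be the pooled counts of $m$ synthetic samples from $P$. If $L(P)>0$, let $g$ be the least integer $m\ge1$ with $\Pr(\mathbf Y^{(m)}\ge\mathbf n)\ge1/4$, where vectors are compared coordinatewise. Markov's inequality gives $gnp_i\ge n_i/4$, so

$$m\ge16g\quad\Longrightarrow\quad\lambda_i\ge4n_i\ \text{ for all }i.\tag{11}$$

### 2.3. The main theorem

Let $\Theta$ have $M$ elements, $2\le M<\infty$, with prior probabilities $\nu_\theta>0$. A subscript $\theta$ indicates that a quantity is computed for $P_\theta$. Put $w_\theta:=\nu_\theta L(P_\theta)$, so that $\mu_\theta=w_\theta/Z$. For $\tau>0$ let

$$m_\theta(\tau):=\inf\{m\ge0\mid\nu_\theta\Lambda_\theta(m)\le4\tau\},\qquad H_0:=\sum_\theta m_\theta(Z).\tag{12}$$

By Lemma 2.2, $m_\theta(\tau)$ is finite if $\tau\ge w_\theta$. If all $\mu_\theta\le1/2$, we set $H:=H_0$. If some $o\in\Theta$ has $\mu_o>1/2$, simulation of $o$ can be traded against simulation of the other values, and we set

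$$H:=g_o+\inf_{\tau>0,\ Z-w_o\le\tau\le Z}\Big\{\frac{\chi_o^2}{\ln(eZ/\tau)}+\sum_{\theta\ne o}m_\theta(\tau)\Big\}.\tag{13}$$

**Theorem 2.3.** Let $\Theta$ and $\nu$ be as above. The sampler of Section 5 is exact. For every data set and every model with $Z>0$, its number of calls satisfies

$$\frac H{260}\le\mathrm{OPT}\le\mathrm E\,T\le C\Big(H+\sum_\theta(1+\omega_\theta)\Big).\tag{14}$$

The last inequality also holds with $H_0$ in place of $H$. If the model is fixed and $\mathbf X$ is an i.i.d. sample from any distribution in $\mathbb P$, then each $\omega_\theta$ has mean at most $C$.

Thus, for i.i.d. data outside an event of probability $\epsilon$, we have $\mathrm E\,T\le C(\mathrm{OPT}+M/\epsilon)$ whenever $Z>0$.

## 3. LOWER BOUNDS FOR EXACT SAMPLERS

Fix an exact sampler with $\mathrm E\,T<\infty$, and let $t_\theta$ be its expected number of calls at $\theta$. Let $(Q_\theta)$ be a second model, with positive evidence and posterior $\mu'$. By the chain rule, the Kullback–Leibler divergence between the laws of the two runs is $n\sum_\theta t_\theta D_{\mathrm{KL}}(P_\theta,Q_\theta)$. By data processing, it is at least $\mu(S)\ln(1/\mu'(S))-\ln2$ for each $S\subseteq\Theta$, cf. [17, Lemma 1]. Hence

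$$\mu(S)\ge\frac12\quad\Longrightarrow\quad\mu'(S)\ge\frac14\exp\Big\{-2n\sum_\theta t_\theta D_{\mathrm{KL}}(P_\theta,Q_\theta)\Big\}.\tag{15}$$

**Proposition 3.1.** If $\mu_\theta\le1/2$, then $t_\theta\ge m_\theta(Z)/2$.

*Proof.* Replace $P_\theta$ by any $Q$ with $L(Q)>0$, and take $S=\Theta\setminus\{\theta\}$. Then $\mu'(S)\le Z/(\nu_\theta L(Q))$, so (15) gives

$$\nu_\theta L(Q)\,e^{-2nt_\theta D_{\mathrm{KL}}(P_\theta,Q)}\le4Z.$$

Maximizing over $Q$ and using (5), we obtain $\nu_\theta\Lambda_\theta(2t_\theta)\le4Z$. □

**Lemma 3.2.** If $\mu_o>1/2$, then $t_o\ge g_o/4$.

*Proof.* We first show that the sampler can output $o$ only after its pooled counts at $o$ have reached $\mathbf n$. Suppose not. Then some finite record of calls and responses has positive probability, ends with output $o$, and contains some $a_i$ only $y<n_i$ times among the draws at $o$. Under any model, the probability of this record is a fixed positive number times the product of the probabilities of its draws.

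Let $P_\theta$ be uniform for $\theta\ne o$. Let $P_o$ give mass $\epsilon$ to $a_i$ and spread the rest uniformly. As $\epsilon\to0$, the record has probability of order $\epsilon^y$, while the posterior probability of $o$ is $O(\epsilon^{n_i})$. This contradicts exactness.

In the given model, the output is $o$ with probability above $1/2$. The first $g_o-1$ samples at $o$ reach $\mathbf n$ with probability below $1/4$. So at least $g_o$ calls are made at $o$ with probability at least $1/4$. □

**Proposition 3.3.** It holds that $\mathrm{OPT}\ge H/260$.

*Proof.* If all $\mu_\theta\le1/2$, this follows from Proposition 3.1. Let $\mu_o>1/2$, write $P=P_o$, and put $m=64t_o\ge16g_o$. By (11), $Q_o:=(mP-\widehat P_n)/(m-1)$ is a distribution, and its probabilities satisfy $3p_i/4\le q_i\le mp_i/(m-1)$. Define

$$\tau_0:=\nu_oL(Q_o)\,e^{ND_{\mathrm{KL}}(P,Q_o)}>0.$$

By (4),

$$\ln\frac{w_o}{\tau_0}=\sum_i(\lambda_i-n_i)\ln\frac{q_i}{p_i}=(m-1)\,nD_{\mathrm{KL}}(Q_o,P)\ge\frac{\chi_o^2}{2m}.\tag{16}$$

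We apply (15) with $S=\{o\}$, noting that $2t_o\le m$. Replacing only $P_o$ by $Q_o$ gives $Z-w_o\le4\tau_0$. Replacing in addition one other $P_\theta$ by $Q$ gives

$$\nu_\theta L(Q)\,e^{-2nt_\theta D_{\mathrm{KL}}(P_\theta,Q)}\le4\tau_0,$$

and hence $m_\theta(\tau_0)\le2t_\theta$.

The level $\tau=\max\{\tau_0,Z-w_o\}$ is admissible in (13), and $\tau_0\le\tau\le4\tau_0$. By (16),

$$\frac{\chi_o^2}{2m}\le\ln\frac{4Z}\tau\le2\ln\frac{eZ}\tau.$$

Therefore $H\le4t_o+4m+2\sum_{\theta\ne o}t_\theta\le260\,\mathrm E\,T$. □

## 4. EXACT COMPARISON OF AN IMPLICIT LIKELIHOOD WITH A LEVEL

In this section $P\in\mathbb P$ is fixed.

### 4.1. Pooling the observed and the synthetic counts

Write $(y)_j=y(y-1)\cdots(y-j+1)$. For a count vector $\mathbf y$ with total $|\mathbf y|\ge n$, put

$$U(\mathbf y):=\frac{\prod_i(y_i)_{n_i}}{(|\mathbf y|)_n},\qquad U_m^-:=U(\mathbf Y^{(m+1)}),\qquad U_m^+:=U(\mathbf Y^{(m)}+\mathbf n).$$

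Thus $U_m^-$ is computed from $m+1$ synthetic samples. In $U_m^+$ one of them is replaced by the observed sample, so $U_m^+>0$.

**Lemma 4.1.** For every function $f\ge0$, $\ \mathrm E[U_m^-f(U_m^-)]=L(P)\,\mathrm Ef(U_m^+)$.

*Proof.* We have $U(\mathbf z)=0$ unless $\mathbf z=\mathbf y+\mathbf n$ with $\mathbf y\ge0$. In that case, cancellation of factorials gives

$$\Pr(\mathbf Y^{(m+1)}=\mathbf y+\mathbf n)\,U(\mathbf y+\mathbf n)=L(P)\Pr(\mathbf Y^{(m)}=\mathbf y).$$

Multiply by $f(U(\mathbf y+\mathbf n))$ and sum over $\mathbf y$. □

**Lemma 4.2.** Let $m$ be an integer.

(a) If $0<\epsilon<1$, $m_0\ge0$ and $m\ge C_\epsilon(1+\omega+m_0)$, then with probability at least $1-\epsilon$
$$U_m^+\le\epsilon\Lambda(m_0)+(1+\epsilon)L(P).$$

(b) If $L(P)>0$, $\Delta\ge1$ and $m\ge C(g+\omega+\chi^2/\Delta)$, then $U(\mathbf Y^{(m)})\ge e^{-\Delta}L(P)$ with probability at least $0.9$.

*Proof.* Denote the constant in either assumption by $A$.

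(a) Put $v=v(m)$ and $u=v+\kappa/m^2$. By Lemma A.1 and Chebyshev's inequality, with probability at least $1-\epsilon$,

$$\ln U_m^+\le\ln\Lambda(m)+6u+2\sqrt{u/\epsilon}+\frac1{2m}.\tag{17}$$

Choose $\eta\in(0,1/6)$ with $16\eta+2\sqrt{2\eta/\epsilon}\le\ln(1+\epsilon)$. For large $A$ we have $1/(2m)\le\eta$ and, by (10), $u\le2\max\{v,\eta\}$.

Suppose that $v\ge\eta$. Then the last three terms of (17) sum to at most $C_\epsilon'v$, where $C'_\epsilon$ does not depend on $A$. By (8) with $m'=m_0+1$,

$$\ln\Lambda(m)\le\ln\Lambda(m_0)-\frac v8\ln A.$$

Since $v\ge\eta$, a large enough $A$ gives $U_m^+\le\epsilon\Lambda(m_0)$.

Suppose that $v<\eta$. A category with $n_i>2\lambda_i$ would contribute at least $(n_i/2)^2/(3n_i/2)\ge1/6$ to $v$. Hence $n_i\le2\lambda_i$ for all $i$, so $L(P)>0$ and $\chi^2/m\le3v$. Now (7) and (17) give $U_m^+\le(1+\epsilon)L(P)$.

(b) Let $A\ge16$. By (11), Lemma A.2 applies. By (10) and $v(m)\le\chi^2/m$, the number $u'$ in that lemma is at most $4\Delta/A$. For large $A$, Chebyshev's inequality shows that the variable $W$ of that lemma is at least $\ln L(P)-\Delta$ with probability at least $0.95$. Finally, $W=\ln U(\mathbf Y^{(m)})$ on the event $\mathbf Y^{(m)}\ge\mathbf n$, which has probability at least $1-(3/4)^{16}>0.95$. □

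### 4.2. Marks and verdicts

Let $\alpha>0$ be a known number, and put $w=\alpha L(P)$. A *mark sequence* consists of independent rounds $r=1,2,\dots$. Round $r$ makes $m+1$ calls, where $m=\lceil2^{r/2}\rceil$. It also draws a fair coin and a variable $\xi>0$ with $\Pr(\xi>x)=1/(1+x)$, all independently. According to the coin, it produces either the *lower mark* $\alpha U_m^-\xi$ or the *upper mark* $\alpha U_m^+\xi$.

A round is *decisive* at the level $\tau>0$ in two cases:

- it produces a lower mark greater than $\tau$, and then it says *above*;
- it produces an upper mark at most $\tau$, and then it says *below*.

The *verdict* at $\tau$ is what the first decisive round says. Let $K(\tau)$ be the number of calls made up to the end of that round. The same mark sequence serves all levels.

**Proposition 4.3.**

(a) For every integer $t$,
$$\Pr(\text{above},\,K(\tau)=t)=\frac w\tau\,\Pr(\text{below},\,K(\tau)=t).$$

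(b) If the verdict at $\tau$ is below, then so is the verdict at each $\tau'>\tau$, and $K(\tau')\le K(\tau)$. The same holds for the verdict above and $\tau'<\tau$.

(c) If $\alpha\Lambda(m_0)\le4(\tau+w)$, then $\mathrm EK(\tau)\le C(1+\omega+m_0)$.

(d) If $\tau\le z\le2w$, then $\mathrm EK(\tau)\le C\big(g+\omega+\chi^2/\ln(ez/\tau)\big)$.

*Proof.* (a) By Lemma 4.1, a round says above and below with the respective probabilities

$$\frac12\,\mathrm E\frac{\alpha U_m^-}{\tau+\alpha U_m^-}=\frac w2\,\mathrm E\frac1{\tau+\alpha U_m^+}\qquad\text{and}\qquad\frac\tau2\,\mathrm E\frac1{\tau+\alpha U_m^+}.\tag{18}$$

Their ratio is $w/\tau$ in every round, and the rounds are independent.

(b) If the verdict at $\tau$ is below, no earlier lower mark exceeds $\tau$, and so none exceeds $\tau'$. The deciding upper mark is also at most $\tau'$. The other case is symmetric.

(c) Suppose that every round with $m\ge\bar m$, where $\bar m\ge1$, is decisive with probability at least $1/3$. Since $\sqrt2\cdot2/3<1$, summing geometric series gives $\mathrm EK(\tau)\le C\bar m$.

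By Lemma 4.2 (a) with $\epsilon=1/20$, for $m\ge C(1+\omega+m_0)$ we have $\tau+\alpha U_m^+\le1.25(\tau+w)$ with probability at least $0.95$. The two probabilities in (18) then sum to at least $0.38$.

(d) Put $\Delta=\ln(ez/\tau)$. If $\Delta\le8$, use (c) with $m_0=\chi^2$, which is allowed by (7). If $\Delta>8$, use Lemma 4.2 (b) with $\Delta/2$. For $m\ge C(g+\omega+\chi^2/\Delta)$ it gives, with probability at least $0.9$,

$$\alpha U_m^-\ge we^{-\Delta/2}\ge\tfrac12\tau e^{\Delta/2-1}\ge10\tau.$$

The first probability in (18) is then at least $0.4$, and we conclude as in (c). □

By (c), the verdict exists almost surely. By (a), it is above with probability exactly $w/(w+\tau)$.

The *ceiling* $h(t)$ is the least level at which the verdict below is reached within $t$ calls, with $h(t)=\infty$ if there is none. It is the minimum, over the upper marks produced so far, of the largest of that mark and the lower marks preceding it. So $h$ is positive and nonincreasing. The verdict below is reached at $\tau$ within $t$ calls exactly when $h(t)\le\tau$.

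## 5. THE SAMPLER AND THE PROOF OF THE MAIN THEOREM

A *system* consists of independent mark sequences, one for each $\theta$, with $P=P_\theta$ and $\alpha=\nu_\theta$. Conditionally on exactly one verdict at a given level being above, the parameter with that verdict has law $\mu$. The difficulty is to find a suitable level without knowing $Z$.

An *attempt with budget* $B\in\mathbb N$ has two stages.

1. **Pilot stage.** Start a system. Repeat $B$ times: advance by one call each of the two sequences with the highest ceilings, breaking ties by a fixed rule. Let $\widehat\tau$ be the second highest ceiling at the end. If $\widehat\tau=\infty$, the attempt fails.
2. **Main stage.** Start a new, independent system, and compute its verdicts at $\widehat\tau$ one after another, making at most $3B$ calls. If all verdicts are obtained and exactly one is above, output the corresponding $\theta$. Otherwise the attempt fails.

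The sampler makes independent attempts with budgets $B_j=\lceil1.01^j\rceil$, $j=1,2,\dots$, until one succeeds. An attempt uses at most $5B$ calls. The next lemma shows that the pilot stage competes with every fixed level.

**Lemma 5.1.** Fix $\tau>0$. Let $G$ be the event that a system has exactly one verdict above at $\tau$ and $\sum_\theta K_\theta(\tau)\le B$. Then an attempt with budget $B$ succeeds with probability at least $\Pr(G)^2/2$.

*Proof.* Regard both systems as generated in full in advance. For a system, let $\sigma$ be the minimum of the second highest of the ceilings $h_\theta(s_\theta)$, over all nonnegative integers $s_\theta$ with $\sum_\theta s_\theta\le2B$. Write $\sigma_1$ and $\sigma_2$ for its values in the pilot and the main system. Clearly $\sigma_1\le\widehat\tau$.

Suppose that $G$ holds in the pilot system, with the verdict above at $\theta'$. We claim that $\widehat\tau\le\tau$. Otherwise the two highest ceilings exceed $\tau$ at all $B$ steps. Each step then advances some $\theta\ne\theta'$ that has had fewer than $K_\theta(\tau)$ calls. This can happen at most $\sum_{\theta\ne\theta'}K_\theta(\tau)<B$ times, a contradiction.

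Now suppose that $G$ holds in both systems and that $\sigma_2\le\sigma_1$. Then $\sigma_2\le\widehat\tau\le\tau$. In the main system, the parameter that is above at $\tau$ is also above at $\widehat\tau$ within $B$ calls, by Proposition 4.3 (b). Since $\sigma_2\le\widehat\tau$, all parameters but at most one are below at $\widehat\tau$ within $2B$ calls in total. The exception must be the parameter just found, so the attempt succeeds.

The two systems are independent and identically distributed. By symmetry, the event just considered has probability at least $\Pr(G)^2/2$. □

*Proof of Theorem 2.3.* The lower bound is Proposition 3.3, and the statement about $\omega_\theta$ is Lemma A.3.

**Step 1.** At a level $\tau$, exactly one verdict is above with probability

$$\frac Z\tau\prod_\theta\Big(1+\frac{w_\theta}\tau\Big)^{-1}.\tag{19}$$

For $\tau=Z$ this is at least $1/e$. Proposition 4.3 (c) then gives

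$$\sum_\theta\mathrm EK_\theta(\tau)\le C\Big(H_0+\sum_\theta(1+\omega_\theta)\Big).\tag{20}$$

If $\mu_o>1/2$, we may instead take a level $\tau$ within $1$ of attaining the infimum in (13). Then (19) is at least

$$\frac Z{\tau+w_o}\,e^{-(Z-w_o)/\tau}\ge\frac1{2e}.$$

Apply Proposition 4.3 (d) with $z=Z$ to $o$, and part (c) to the other parameters. This gives (20) with $H$ in place of $H_0$.

**Step 2.** For either choice of $\tau$, let $B_*=50\sum_\theta\mathrm EK_\theta(\tau)$. If $B\ge B_*$, Markov's inequality gives $\Pr(G)\ge1/(2e)-1/50$. By Lemma 5.1, the attempt succeeds with probability greater than $1/80$. Since $1.01\cdot79/80<1$, summing over the attempts gives $\mathrm E\,T\le CB_*$. This proves both upper bounds, and the sampler stops almost surely.

**Step 3.** By Proposition 4.3 (a) and independence, given $\widehat\tau=\tau$, an attempt outputs $\theta$ with probability

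$$\frac{w_\theta}\tau\,\Pr\Big(\text{all verdicts at }\tau\text{ are below and }\sum_\eta K_\eta(\tau)\le3B\Big).$$

This is $w_\theta$ times a number that does not depend on $\theta$. Averaging over $\widehat\tau$ and summing over the attempts shows that the output has law $\mu$. □

## 6. THE COST FOR TYPICAL DATA

### 6.1. A bound that does not depend on the sample size

The prior predictive distribution gives each $\mathbf x\in\mathcal A^n$ the probability $Z=Z(\mathbf x)$.

**Proposition 6.1.** Let $\Theta$ have $M\ge2$ elements, let $\mathbf X$ follow the prior predictive distribution, and let $0<\epsilon<1$. For every model and prior, with probability at least $1-\epsilon$ over $\mathbf X$, the sampler of Section 5 satisfies

$$\mathrm E\,T\le C_\epsilon M\Big(1+\frac k{\ln M}\Big).\tag{21}$$

Conversely, let $n\ge k$ and $\ln(4M)\le ck$. Then there are a model and a prior for which $\mathrm{OPT}\ge cMk/\ln M$ with probability at least $1-Ce^{-ck}$.

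*Proof.* Write $x^{(j)}=x(x+1)\cdots(x+j-1)$. By (6), $\Lambda(m)\le\prod_i(\lambda_i+1)^{(n_i)}/N^{(n)}$ for $m>0$. The probabilities of a Pólya urn sum to one, so

$$\sum_{\mathbf x\in\mathcal A^n}\Lambda(m)\le\frac{(N+k)^{(n)}}{N^{(n)}}\le e^{k/m}.$$

If $m_\theta(Z)>m$, then $3Z<\nu_\theta(\Lambda_\theta(m)-L(P_\theta))$. The right side is nonnegative for every $\mathbf x$, and summing it gives

$$\Pr\big(m_\theta(Z)>m\big)\le\nu_\theta\,(e^{k/m}-1)/3.\tag{22}$$

Hence all $m_\theta(Z)$ are at most $k/\epsilon$, except with probability at most $0.6\epsilon$. Using (22) again with $m=2k/\ln M$, we see that the mean of $\sum_\theta\min\{m_\theta(Z),k/\epsilon\}$ is at most $2Mk/\ln M+\sqrt M\,k/\epsilon$. Now (21) follows from Theorem 2.3 with $H_0$ and Markov's inequality.

For the converse, let $\nu$ and all $P_\theta$ be uniform, so that $Z=L(P_\theta)$. By Lemma A.3, $v(1)\ge\delta k$ with the stated probability. By (8), for $m\ge1$,

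$$\ln\frac{\Lambda(m)}Z\ge\ln\frac{\Lambda(m)}{\Lambda(2m)}\ge\frac{v(1)}{24m}.$$

So $m_\theta(Z)\ge\delta k/(25\ln(4M))$, provided that this number is at least $1$. Proposition 3.1 completes the proof. □

### 6.2. Two examples

**Example 6.2.** Suppose that $n_i\le AnP_\theta(a_i)$ for all $i$. Then (4) and (7) give $\ln(\Lambda_\theta(m)/L(P_\theta))\ge\chi_\theta^2/(2(m+A))$. Together with the upper bound in (7), this yields

$$\frac{\chi_\theta^2}{2\ln(4/\mu_\theta)}-A\ \le\ m_\theta(Z)\ \le\ \frac{\chi_\theta^2}{\ln(4/\mu_\theta)}.$$

In this regular case, the cost of a value $\theta$ with $\mu_\theta\le1/2$ is essentially its Pearson statistic divided by $\ln(4/\mu_\theta)$. The JSD form (12) also covers rare and impossible categories.

**Example 6.3.** The terms $\omega_\theta$ cannot be deleted from (14). Let $k$ be even and $n_i=n/k$ for all $i$. Let $\Theta=\{1,2\}$, with $\nu$, $P_1$ and $P_2$ uniform. Then $H=0$ and $\omega_\theta=\sqrt k$.

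Following Paninski [20], pair the categories, and change the probabilities of $P_1$ in each pair to $(1\pm n^{-1/2})/k$ and $(1\mp n^{-1/2})/k$, with independent random signs. The likelihood is multiplied by $(1-1/n)^{n/2}$, so the posterior probability of $1$ falls from $1/2$ to less than $0.38$.

For $m$ synthetic samples, the chi-square divergence of this mixture from the original law is at most $\cosh(2m/k)^{k/2}-1\le e^{m^2/k}-1$. For $m=\lfloor\sqrt k/10\rfloor$, probabilities under the two laws therefore differ by at most $0.06$. An exact sampler thus outputs $1$ within $m$ calls with probability at most $0.44$. It follows that $\mathrm{OPT}\ge0.006\sqrt k$.

## 7. CONTINUOUS PARAMETERS

We use the following result of Huber [15]. From independent coins with unknown success probability $q\le1/3$, one can produce a coin with success probability $2q$, using an expected number of coins bounded by an absolute constant. Now

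$$\frac q{1-q}=\sum_{j\ge1}2^{-j}(2q)^j.$$

Choose $j$ with probability $2^{-j}$ and ask for $j$ successes of the $2q$-coin. In this way, *coins with odds $r\le1/2$ yield an event of probability $r$, with a bounded expected number of coins.*

### 7.1. Priors without atoms

**Proposition 7.1.** Let $\nu$ be a prior on a Borel set $\Theta\subseteq\mathbb R^d$. There is an exact sampler such that, for every model with $Z>0$,

$$\mathrm E\,T\le C\,\frac{L_*}Z\int(1+\omega_\theta)\,\nu(d\theta).\tag{23}$$

If $\nu$ has no atoms, then $\mathrm{OPT}\ge L_*/(2Z)-3/2$.

*Proof.* Draw $\theta$ from $\nu$. With $\alpha=1$, the verdict at the level $2L_*$ has odds $r=L(P_\theta)/(2L_*)\le1/2$. Its expected cost is at most $C(1+\omega_\theta)$, by Proposition 4.3 (c) with $m_0=0$. Use independent verdicts to accept $\theta$ with probability $r$, and repeat until acceptance. The output has law $\mu$, and the mean number of proposals is $2L_*/Z$. Wald's identity gives (23).

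For the lower bound, split $\Theta$ into $J=\lfloor L_*/Z\rfloor$ sets $\Theta_j$ of prior mass $1/J$. Changing the model to $\widehat P_n$ on $\Theta_j$ makes the posterior mass of $\Theta_j$ at least $1/2$. The runs under the two models can be coupled to agree until the first call in $\Theta_j$. Such a call therefore has probability at least $1/2-\mu(\Theta_j)$. Summing over $j$ gives $\mathrm E\,T\ge J/2-1$. □

By Lemma A.3, the integral in (23) has bounded mean for i.i.d. data. In comparison, the rejection method costs $L_*/(\beta Z)$, where $\beta$ is the probability that a sample from $\widehat P_n$ reproduces the counts $\mathbf n$. The factor $1/\beta$ is the one of order $n^{(k-1)/2}$ in Section 1.1.

### 7.2. A bound in terms of the Chan–Darwiche metric

The ratio $L_*/Z$ may be exponentially large in $k$. Known continuity of the model avoids this. The Chan–Darwiche metric [5] is

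$$D_{\mathrm{CD}}(P,Q):=\max_i\ln\frac{p_i}{q_i}-\min_i\ln\frac{p_i}{q_i},$$

where $0/0=1$. It bounds every $|\ln(p_i/q_i)|$.

**Proposition 7.2.** Let $\Theta_1,\dots,\Theta_M$, $M\ge2$, be a known partition of $\Theta$ into sets of positive prior mass, with known points $\theta_j\in\Theta_j$. There is a sampler with the following two properties for every model satisfying

$$D_{\mathrm{CD}}(P_\theta,P_{\theta_j})\le1/n\quad\text{for all }j\text{ and all }\theta\in\Theta_j.$$

Its output has law $\mu$ whenever $Z>0$, and (21) holds with prior predictive probability at least $1-\epsilon$.

*Proof.* Use Theorem 2.3 to draw $j$ from the posterior of the finite model $(P_{\theta_j})$ with prior masses $\nu(\Theta_j)$. Draw $\theta$ from $\nu$ conditioned on $\Theta_j$. Accept $\theta$ with probability

$$r=\frac{L(P_\theta)}{2eL(P_{\theta_j})}\in\Big[\frac1{2e^2},\frac12\Big],$$

and otherwise start again. The output has law $\mu$, and the mean number of trials is at most $2e^2$.

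A coin with odds $r$ comes from Theorem 2.3, applied to the two distributions $P_\theta$ and $P_{\theta_j}$ with prior odds $1:2e$. By (7), its expected cost is at most $C(\sqrt k+\chi_\theta^2+\chi_{\theta_j}^2)$. Since $\chi^2+n=\sum_in_i^2/(np_i)$, we have $\chi_\theta^2\le e\chi_{\theta_j}^2+2$.

If $\mathbf X$ follows the prior predictive distribution of the finite model, then the mean of $\chi^2_{\theta_j}$ over $\mathbf X$ and $j$ is at most $k-1$. Proposition 6.1, Markov's inequality and Wald's identity now give (21) for this distribution of $\mathbf X$. The true prior predictive probabilities are at most $e$ times larger, which only changes $C_\epsilon$. □

For a model on $[0,1]^d$ with a known Lipschitz constant in $D_{\mathrm{CD}}$, the cost is therefore $O(kn^d)$ for typical data, when $d$ and that constant are fixed. This covers the soft-max models of [8, Example 2.2] whose exponents have a known common Lipschitz constant.

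## 8. DISCUSSION

The reading of the JSD as an estimate of the implicit likelihood, proposed in [8], has an exact finite-sample counterpart. By (15), a likelihood of size $\Lambda_\theta(m)$ cannot be excluded with much fewer than $m$ calls. By Lemma 4.2, order $1+\omega_\theta+m$ calls do exclude larger values. The weight $\pi$ of the JSD, a free parameter in [8], thus corresponds to the simulation effort $m=(1-\pi)/\pi$.

The results have several limitations. The sampler is explicit, but the constants in its analysis are large, and we have not studied its numerical performance. Each synthetic sample must consist of independent draws. The lower bounds concern samplers that are exact for all models, and known structure can reduce the cost. We do not claim that the order $kn^d$ in Section 7.2 is optimal.

## A. APPENDIX: AUXILIARIES ON MULTINOMIAL COUNTS

In Sections A.1 and A.2, $m\ge1$ is an integer and $\mathbf Y=\mathbf Y^{(m)}$. Then $Y_i$ is binomial with mean $\lambda_i$ and variance $\lambda_i(1-p_i)$. Its third central moment is at most $\lambda_i$ in absolute value, and its fourth is at most $3\lambda_i^2+\lambda_i$.

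The Efron–Stein inequality [4, Section 3.1] bounds the variance of a function $F$ of independent variables by $\sum_l\mathrm E(F-F_l)^2$, where $F_l$ is any function that does not involve the $l$th variable. Applied to the $N$ draws, it gives, for any functions $\varphi_i$ and any constant $\gamma$,

$$\operatorname{Var}\sum_i\varphi_i(Y_i)\le\sum_i\mathrm E\Big[Y_i\big(\varphi_i(Y_i)-\varphi_i(Y_i-1)-\gamma\big)^2\Big].\tag{24}$$

Terms with $Y_i=0$ are read as zero. We also use that, for $z\ge1$,

$$\ln z-\frac1{2z}-\frac1{2z^2}\le\int_{z-1}^z\ln x\,dx\le\ln z-\frac1{2z}.\tag{25}$$

This holds because the integral equals $\ln z-\sum_{r\ge1}z^{-r}/(r(r+1))$.

### A.1. The estimate that includes the observed sample

**Lemma A.1.** With $u=v(m)+\kappa/m^2$,

$$\mathrm E\ln U_m^+\le\ln\Lambda(m)+6u+\frac1{2m},\qquad\operatorname{Var}\ln U_m^+\le4u.$$

*Proof.* **Step 1.** Let $1\le j\le n_i$ and $z=\lambda_i+j$. The inequality $\ln(1+x)\le x-x^2/2+x^3/3$, valid for $x>-1$, and (25) give

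$$\mathrm E\ln(Y_i+j)\le\ln z-\frac{\lambda_i(1-p_i)}{2z^2}+\frac{\lambda_i}{3z^3}\le\int_{z-1}^z\ln x\,dx+\frac{4j}{3z^2}+\frac1{2N}.$$

If $1\le n_i\le2np_i$, then $\sum_jj/z^2\le n_i^2/\lambda_i^2\le4/m^2$. If $n_i>2np_i$, then

$$\sum_j\frac j{z^2}\le\frac{n_i^2}{\lambda_i+n_i}\le\frac{4d_i^2}{\lambda_i+n_i}.$$

Also $\ln(N+n)_n\ge\int_N^{N+n}\ln x\,dx$. Summing over $i$ and $j$ and using (6) proves the first claim.

**Step 2.** Apply (24) with $\varphi_i(y)=\ln(y+n_i)_{n_i}$ and $\gamma=\ln(1+1/m)$. The increment of $\varphi_i$ at $y\ge1$ is $\ln(1+n_i/y)$. Since $(\ln x-\ln x')^2\le(x-x')^2/(xx')$, the $i$th term of (24) is at most

$$\mathrm E\frac{(n_i-Y_i/m)^2}{Y_i+n_i}.$$

For $n_i=0$ this equals $\lambda_i/m^2$, which is the $i$th term of $v(m)$. For $n_i\ge1$ it is at most

$$2d_i^2\,\mathrm E\frac1{Y_i+n_i}+\frac2{m^2}\,\mathrm E\frac{(Y_i-\lambda_i)^2}{Y_i+1}.$$

We have $\mathrm E(Y_i+1)^{-1}\le\min\{1,1/\lambda_i\}$. So the first expectation is at most $\min\{1/n_i,1/\lambda_i\}\le2/(n_i+\lambda_i)$. The second equals $(\lambda_i+1)^2\,\mathrm E(Y_i+1)^{-1}-(\lambda_i+1)$, which is at most $2$. Summing over $i$ proves the second claim. □

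### A.2. The estimate from synthetic samples alone

**Lemma A.2.** Assume that $\lambda_i\ge4n_i$ for all $i$, and put

$$\varphi_i(y)=\sum_{j=0}^{n_i-1}\ln\max\{y-j,1\},\qquad W=\sum_i\varphi_i(Y_i)-\ln(N)_n.$$

With $u'=(1+\chi^2)/m+\kappa/m^2$, we have $\mathrm EW\ge\ln L(P)-Cu'$ and $\operatorname{Var}W\le Cu'$.

*Proof.* The assumption implies $m\ge4$. Categories with $p_i=0$ have $n_i=0$ and can be dropped. For $n_i\ge1$ we have $\lambda_i\ge4$ and $n_i/\lambda_i=1/m+d_i/\lambda_i$. Hence

$$\sum_i\frac{n_i^2}{\lambda_i^2}\le\frac{2\kappa}{m^2}+\frac{\chi^2}m.\tag{26}$$

We also use the Chernoff bound $\Pr(Y_i<\lambda_i/2)\le e^{-\lambda_i/8}$.

**Step 1.** Let $0\le j<n_i$, $z=\lambda_i-j\ge3\lambda_i/4$ and $x=(Y_i-\lambda_i)/z$. Then

$$\ln\max\{Y_i-j,1\}\ge\ln z+x-\frac{x^2}2+\frac{x^3}3-21x^4-\mathbf 1\{Y_i<\lambda_i/2\}\ln\lambda_i.$$

Indeed, if $Y_i\ge\lambda_i/2$, then $x\ge-2/3$ and Taylor's formula applies. Otherwise the right side is negative. Taking expectations and using (25),

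$$\mathrm E\ln\max\{Y_i-j,1\}\ge\ln z-\frac{\lambda_i}{2z^2}-\frac C{\lambda_i^2}\ge\int_{z-1}^z\ln t\,dt-\frac{Cn_i}{\lambda_i^2}.$$

Moreover, $\ln(N)_n\le\int_{N-n}^N\ln t\,dt+\ln\frac m{m-1}$. With (26) we obtain

$$\mathrm EW\ge\int_0^1\sum_in_i\ln q_i(s)\,ds-Cu',\qquad q_i(s):=\frac{\lambda_i-sn_i}{N-sn}.$$

The numbers $q_i=q_i(s)$ sum to one, and $q_i\ge3p_i/4$. Therefore

$$\sum_in_i\ln\frac{q_i}{p_i}\ge\sum_i\frac{(n_i-nq_i)(q_i-p_i)}{q_i}=-\frac{sN}{(N-sn)^2}\sum_i\frac{d_i^2}{q_i}\ge-\frac{3\chi^2}m.$$

This proves the bound on the mean.

**Step 2.** Apply (24) with $\gamma=-\ln(1-1/m)\le2/m$. For $n_i=0$, the $i$th term is $\lambda_i\gamma^2\le4d_i^2/\lambda_i$.

For $n_i\ge1$, the increment of $\varphi_i$ at $y\ge1$ is $\ln y-\ln\max\{y-n_i,1\}$. If $y\ge\lambda_i/2$, it equals $-\ln(1-n_i/y)$ and differs from $\gamma$ by at most $2|n_i/y-1/m|$. These values of $y$ contribute at most

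$$\frac8{\lambda_i}\,\mathrm E(n_i-Y_i/m)^2\le\frac{8d_i^2}{\lambda_i}+\frac8{m^2}.$$

The other values contribute at most $\lambda_i(\ln\lambda_i)^2e^{-\lambda_i/8}\le C/\lambda_i^2$. Summing over $i$ and using (26) completes the proof. □

### A.3. Random data rarely fit too well

**Lemma A.3.** Fix $P\in\mathbb P$, and let $s$ be the number of $i$ with $np_i\ge1/2$. Let $\mathbf X$ be an i.i.d. sample from any distribution in $\mathbb P$. There is an absolute constant $\delta>0$ such that, with probability and expectation taken over $\mathbf X$,

$$\Pr\big(v(1)<\delta s\big)\le Ce^{-cs}\qquad\text{and}\qquad\mathrm E\,\omega\le C.$$

*Proof.* **Step 1.** Merge the categories with $np_i<1/2$ into one class, possibly empty. By the Cauchy–Schwarz inequality, this does not increase $v(1)$. In this step $i$ runs over the resulting $s+1$ classes, and $v(1)\ge\sum_i(\sqrt{n_i}-\sqrt{np_i})^2$.

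Put $b(j)=j^je^{-j}/j!$. Then $b(0)=1$, and Stirling's bounds give $e^{-1}\le b(j)\sqrt j\le0.4$ for $j\ge1$. A count vector is most probable under its own empirical distribution. So its probability under any distribution is at most $\prod_ib(n_i)/b(n)$.

A largest count $n_l$ is at least $n/(s+1)$, whence $b(n_l)/b(n)\le2\sqrt{s+1}$. It is also determined by the other counts. Thus, for $t>0$,

$$\mathrm Ee^{-tv(1)}\le2\sqrt{s+1}\sum_l\prod_{i\ne l}\Phi(np_i),\qquad\Phi(x):=\sum_{j\ge0}b(j)\,e^{-t(\sqrt j-\sqrt x)^2}.$$

At most two integers $j\ge1$ satisfy $|j-x|<1$, and they contribute less than $0.7$ to $\Phi(x)$. Compare every other term with $j\geq 1$ with the integral of $e^{-t(y-\sqrt x)^2}$ over $[\sqrt{j-1},\sqrt j]$ if $j>x$, and over $[\sqrt j,\sqrt{j+1}]$ if $j<x$. These intervals do not overlap, and each has length at least $1/(3\sqrt j)$. Hence

$$\Phi(x)\le e^{-tx}+0.7+1.2\int_{-\infty}^{\infty}e^{-ty^2}dy.$$

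Fix an absolute $t\ge2$ so large that $\Phi\le2$ everywhere and $\Phi(x)\le3/4$ for $x\ge1/2$. Then

$$\mathrm Ee^{-tv(1)}\le4(s+1)^{3/2}(3/4)^{s-1}.$$

Take $\delta=1/(4t)$. Since $\frac34e^{1/4}<1$, Markov's inequality proves the first claim.

**Step 2.** In the original alphabet, each observed category with $np_i<1/2$ contributes at least $1/6$ to $v(1)$. So $\kappa\le s+6v(1)$. If $v(1)\ge\delta s$, then $\omega\le6+1/\delta$. Otherwise $\omega\le\sqrt\kappa\le\sqrt{2s}$. By Step 1, $\mathrm E\,\omega\le6+1/\delta+C\sqrt s\,e^{-cs}\le C$. □
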